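\documentclass[leqno,11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathbb L}
\newcommand{\D}{\mathcal D}
\newcommand{\Lu}{\mathcal L^u}
\newcommand{\Au}{\mathcal A^u}
\newcommand{\uL}{\underline L}
\newcommand{\eps}{\varepsilon}

\title{Jump Dynamics With $\LL^\infty$ Cost: An Exponent-Free Dual Formula and the Sharp $\LL^q$ Rate for Contracting Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goreac, Li and Wang described the relaxed value $V$ of an $\LL^\infty$ control problem with compound Poisson jumps as the supremum, over all exponents $q$, of the values $V_q$ certified by smooth subsolutions of $\LL^q$ equations. We strengthen this theorem in two ways. First, we prove their formula, and a second one containing no exponent, for continuous coefficients bounded in the state, a lower semicontinuous cost bounded away from zero, and any discount $h\ge0$. Second, we determine how large $q$ has to be. Assume bounded Lipschitz data, $h>0$, a compact invariant set with covering numbers $O(r^{-s})$, and a polynomial lower bound on the local mass of the jump law. Then contracting jumps give $V-V_q=O((\log q/q)^{1/(s+1)})$. This is the exact worst-case order, logarithm included. For jumps that are only nonexpansive, the convergence can be arbitrarily slow.
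\end{abstract}

\section{Introduction}

In the cyber insurance model of Goreac, Li and Wang \cite{GLW}, infections spread inside a group of firms and attacks arrive at Poisson times. Performance is measured by the largest value that an index can reach. In general form, the state solves
\begin{equation}\label{SDE}
dX_t=f(X_t,u_t)\,dt+\int g(X_{t-},u_t,y)\,N(dt,dy),
\end{equation}
and the controller minimizes the essential supremum of $e^{-ht}L(X_t)$ over both time and randomness. Replacing trajectories by occupation measures gives a relaxed value $V$.

The main theorem of that paper, \cite[Theorem 7]{GLW}, states that $V(x)$ is the supremum of $\psi(x)$ over the smooth functions $\psi$ that satisfy an $\LL^q$ Hamilton--Jacobi inequality \emph{for some} $q>1$. It assumes Lipschitz data, fourth moments and a sufficiently large $h$. It does not say which exponent is needed for a given accuracy, and the limit $q\to\infty$ is not carried out in the dual constraint. The present paper treats both questions.

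\medskip\noindent\textbf{Mathematical Context.}
The approximation of $\LL^\infty$ costs by $\LL^q$ costs is due to Barron and Ishii \cite{BI}. Duality between occupation measures and smooth subsolutions, proved by convex analysis, can be found in Fleming and Vermes \cite{FV} and Vinter \cite{Vi}. Goreac and Serea developed it for $\LL^\infty$ costs \cite{GS1} and for piecewise deterministic processes \cite{GS2}. Constraints that see a jump law only through its null sets are familiar from stochastic target problems \cite{Bo}. We know of no earlier estimate of $V-V_q$ for \eqref{SDE}.

The difficulty in such an estimate is that $V$ takes account of arbitrarily long bursts of jumps. In the $\LL^q$ problem, each jump of a burst costs a factor of about $q^{-1/q}$. The error therefore depends on how many jumps a good controller can withstand before the worst case appears.

\subsection{Main Research Objectives and Structure of the Paper}

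\textbf{Theoretical Objectives.}
Let $V_q$ be the value certified with the fixed exponent $q$. The contributions are as follows.
\begin{enumerate}
\item Theorem \ref{ThDual} contains \cite[Theorem 7]{GLW} and adds a dual formula without $q$. The coefficients need only be continuous and bounded in the state. The cost is lower semicontinuous and bounded away from zero, and $h\ge0$ is arbitrary. No moment of the claims is used.
\item Theorem \ref{ThRate} is the central result. It assumes bounded Lipschitz data, $h>0$ and a compact invariant set, and compares $V_q$ with the value of a problem with perturbed jumps. If the covering numbers are $O(r^{-s})$, the jump law has a polynomial lower mass bound and the jumps contract, it gives $V-V_q\le C(\log q/q)^{1/(s+1)}$. In that case $V$ also equals the unrelaxed value. If contraction is weakened to nonexpansiveness, the theorem gives a necessary and sufficient condition for a polynomial rate.
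\item Theorem \ref{ThNoise} keeps the other hypotheses but drops contraction, on a convex invariant set in $\R^m$. At each initial point, the rate with $s=m$ holds after a uniform noise of almost any radius is added to the jumps.
\item Theorem \ref{ThSharp} shows that the rate for contracting jumps is the exact worst-case order for each $s\in(0,m]$. It also shows that nonexpansiveness, the extra hypothesis of \cite[Assumption 4.2]{GLW}, implies no rate at all.
\end{enumerate}

Some tools are borrowed. The perturbed problem is a variant of Krylov's shaking of coefficients \cite{Kr}, which is also used in \cite{GLW,GS2}. Replacing a contracting system by a finite one is the idea of symbolic control \cite{PT,Gi}. Absorbing the rounding error in a slightly larger disturbance appears in \cite{Liu}. The step specific to our problem is Proposition \ref{PropPolicy}. It turns an $\LL^q$ bound into an almost sure bound, with a loss that does not grow with the number of jumps.

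\medskip\noindent\textbf{Structure of the paper.}
Section \ref{SecSet} sets up the problem. Section \ref{SecDual} proves the dual formulas, Section \ref{SecRate} the error estimates, and Section \ref{SecSharp} their optimality. Section \ref{SecModel} returns to the insurance model and states the limits of the results. Routine proofs are in the Appendix.

\subsection{Notations}
\begin{itemize}
\item The state space is $\R^m$, and the control set $U$ is a compact metric space. The closed ball of radius $r$ around $x$ is $B_r(x)$.
\item $N$ is a Poisson measure on $\R_+\times\R^d$ with intensity $\lambda\,dt\,\mu(dy)$, where $\lambda>0$ and $\mu$ is a probability measure with support $Y$. Its jump times are $\tau_1<\tau_2<\cdots$, and $\tau_0=0$. The number of jumps in $[0,t]$ is $N_t$.
\item $G(x,u,y)=x+g(x,u,y)$ is the post-jump position.
\item $\|\cdot\|_0$ is the supremum norm and $[\cdot]_1$ the Lipschitz constant in the state. The space $C^1_b$ consists of the bounded $C^1$ functions with bounded gradient.
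\end{itemize}

\section{The Relaxed Formulation for Jump Dynamics}\label{SecSet}

\subsection{Generic Dynamics}
The following assumption holds throughout.

\begin{ass}\label{A1}
\begin{enumerate}
\item $f:\R^m\times U\to\R^m$ is continuous and bounded.
\item $g:\R^m\times U\times\R^d\to\R^m$ is continuous, and $\|g\|_0(y):=\sup_{x,u}|g(x,u,y)|$ is finite for each $y$.
\item $L:\R^m\to\R$ is lower semicontinuous, $\uL:=\inf L>0$, and $h\ge0$.
\end{enumerate}
\end{ass}

The generators of $X$ and of the pair $(e^{-ht},X_t)$ are
\[
\Lu w(x)=\langle f(x,u),\nabla w(x)\rangle+\lambda\int\big[w(G(x,u,y))-w(x)\big]\mu(dy),\qquad
\Au\phi=-ha\,\partial_a\phi+\Lu\phi(a,\cdot).
\]
Let $\Theta(x_0)$ be the set of probability measures $\gamma$ on $[0,1]\times\R^m\times U$ such that
\begin{equation}\label{Theta}
\int(\phi-\Au\phi)\,\gamma(da,dx,du)=\phi(1,x_0)\qquad\text{for all }\phi\in C^1_b(\R^{1+m}).
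\end{equation}
The relaxed value is
\[
V(x_0)=\inf_{\gamma\in\Theta(x_0)}\|aL(x)\|_{\LL^\infty(\gamma)}.
\]
The definition in \cite{GLW} allows $a\in[-1,1]$ and adds a moment bound. Under the hypotheses of that paper the two sets of measures coincide; see Section \ref{AppTheta}.

\subsection{Two Classes of Certificates}

\begin{definition}
For $q>1$, let $\D_q$ be the set of positive $\psi\in C_b^1(\R^m)$ such that
\begin{equation}\label{Dq}
(1+qh)\psi^q\le L^q+\Lu(\psi^q)\qquad\text{on }\R^m\times U,
\end{equation}
and put $V_q(x)=\sup_{\psi\in\D_q}\psi(x)$.

Let $\D_\infty$ be the set of positive $\psi\in C^\infty(\R^m)$ that equal a constant smaller than $\uL$ outside a compact set and satisfy, for all $(x,u)$,
\begin{equation}\label{Dinf}
\max\Big\{L(x)-\psi(x),\ \langle f(x,u),\nabla\psi(x)\rangle-h\psi(x),\ \sup_{y\in Y}\psi(G(x,u,y))-\psi(x)\Big\}>0.
\end{equation}
\end{definition}

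After division by $q\psi^{q-1}$, inequality \eqref{Dq} is the constraint of \cite[Theorem 7]{GLW}. That theorem therefore reads $V=\sup_{q>1}V_q$. Under the hypotheses of \cite[Theorem 8]{GLW}, $V_q$ is also the value of the $\LL^q$ control problem. Our proofs use neither result.

Certificates will be produced by the following statement, proved in Section \ref{AppSmooth}.

\begin{proposition}\label{PropSmooth}
Let $q>1$, and let $\ell$ be bounded and uniformly continuous with $0\le\ell\le L^q$. Let $w\ge0$ be bounded and Lipschitz. Suppose that $(1+qh)w\le\ell+\Lu w$ for all $u$ at every point where $w$ is differentiable. Then, for every compact $K$ and $\eps>0$, some $\psi\in\D_q\cap\D_\infty$ satisfies $\psi^q\ge w-\eps$ on $K$.
\end{proposition}

\section{Duality for the Running Maximum Problem}\label{SecDual}

\subsection{Formulation and Main Result}

\begin{theorem}\label{ThDual}
Under Assumption \ref{A1}, for every $x_0\in\R^m$,
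\[
V(x_0)=\sup_{q>1}V_q(x_0)=\lim_{q\to\infty}V_q(x_0)=\sup_{\psi\in\D_\infty}\psi(x_0).
\]
The infimum defining $V(x_0)$ is attained when it is finite. The function $V$ does not depend on $\lambda$, and depends on $\mu$ only through its support.
\end{theorem}

\begin{proof}
Let $c$ be the last supremum. Proposition \ref{PropWeak} below gives
\[
c\le\liminf_{q\to\infty}V_q(x_0)\le\sup_{q>1}V_q(x_0)\le V(x_0).
\]
If $c<\infty$, Proposition \ref{PropSep} provides a measure of cost at most $c$. The last assertion holds because \eqref{Dinf} involves $N$ only through $Y$.
\end{proof}

\subsection{Step 1. Certificates Are Lower Bounds}

\begin{proposition}\label{PropWeak}
\begin{enumerate}
\item If $\gamma\in\Theta(x_0)$ and $q>1$, then $V_q(x_0)\le\|aL\|_{\LL^q(\gamma)}$.
\item Each $\psi\in\D_\infty$ belongs to $\D_q$ for all large $q$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Let $\psi\in\D_q$. Apply \eqref{Theta} to a function equal to $a^q\psi^q(x)$ for $a\in[0,1]$. This gives
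\[
\psi^q(x_0)=\int a^q\big[(1+qh)\psi^q-\Lu(\psi^q)\big]d\gamma\le\int a^qL^q\,d\gamma .
\]

2. The function $D=\langle f,\nabla\psi\rangle/\psi-h$ is bounded, and \eqref{Dq} is equivalent to
\begin{equation}\label{Dq2}
1+\lambda\le(L/\psi)^q+qD+\lambda\int\big(\psi(G)/\psi\big)^q\,d\mu .
\end{equation}
Let $O_n$ be the set of $(x,u)$ at which at least one of the following holds:
\[
L/\psi>1+\tfrac1n,\qquad D>\tfrac1n,\qquad \mu\big\{y:\psi(G)/\psi>1+\tfrac1n\big\}>\tfrac1n .
\]
These sets increase with $n$. They are open, by lower semicontinuity of $L$ and Fatou's lemma. They cover $\R^m\times U$, by \eqref{Dinf} and continuity in $y$. For large $n$, the first condition holds outside a fixed compact set. Hence $O_n=\R^m\times U$ for some $n$. The right side of \eqref{Dq2} is then everywhere at least
\[
\min\big\{q/n,\ \min\{1,\lambda/n\}(1+1/n)^q-q\|D\|_0\big\},
\]
which tends to infinity with $q$.
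\end{proof}

\subsection{Step 2. Construction of an Optimal Measure}

Fix a $1$-Lipschitz $\chi\in C_c^\infty(\R^m;[0,1])$ equal to $1$ on $B_1(0)$, and put $\chi_R=\chi(\cdot/R)$. Wherever a bounded continuous function $w$ is differentiable,
\begin{equation}\label{cut}
|\Lu(\chi_Rw)-\chi_R\Lu w|\le\|w\|_0\,\eps_R,\qquad
\eps_R:=\frac{\|f\|_0}R+\lambda\int\min\Big\{1,\frac{\|g\|_0(y)}R\Big\}\mu(dy).
\end{equation}
By dominated convergence, $\eps_R\to0$ as $R\to\infty$.

\begin{proposition}\label{PropSep}
If $c:=\sup_{\psi\in\D_\infty}\psi(x_0)$ is finite, then $aL\le c$ holds $\gamma$-almost everywhere for some $\gamma\in\Theta(x_0)$.
\end{proposition}

\begin{proof}
Constants in $(0,\uL)$ belong to $\D_\infty$, so $c>0$. The set $O=\{(a,x):aL(x)>c\}$ is open in $[0,1]\times\R^m$. On the compact space $E=[0,1]\times(\R^m\cup\{\infty\})\times U$, consider the functions
\begin{equation}\label{cone}
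k+\phi(1,x_0)-\phi+\Au\phi,\qquad 0\le k\in C_c(O),\quad\phi\in\R+C^1_c(\R^{1+m}).
\end{equation}
They are continuous on $E$, with $k=\Au\phi=0$ at $x=\infty$, and they form a convex cone. We claim that none of them is strictly positive.

Suppose one of them is at least $2\eps>0$. Adding a constant to $\phi$, we may assume that
\begin{equation}\label{strict}
\phi(1,x_0)=\eps,\qquad \phi-\Au\phi\le k-\eps\quad\text{on }E.
\end{equation}
In particular $\phi(\cdot,\infty)\le-\eps$. At a maximum point of $\phi(0,\cdot)$ we have $k=0$ and $\Au\phi\le0$, so $\phi(0,\cdot)\le-\eps$. Thus there is $a_0\in(0,1)$ such that $\phi<0$ for $a\in[0,a_0]$. Since $aL$ is lower semicontinuous and $k$ has compact support in $O$, there are $c'>c$ and $M>0$ with $k\le M\mathbf 1_{\{aL\ge c'\}}$. For $q>1$, set
\[
w(x)=\max_{a_0\le a\le1}a^{-q}\phi^+(a,x),\qquad \ell(x)=\max_{a_0\le a\le1}a^{-q}k(a,x)\le M\big(L(x)/c'\big)^q .
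\]
Both functions have compact support, $w$ is Lipschitz and $\ell$ is continuous.

Let $w$ be differentiable at $x$. We check that $(1+qh)w\le\ell+\Lu w$ there. If $w(x)=0$, then $x$ is a minimum point of $w$, so $\Lu w(x)\ge0$. If $w(x)>0$, the maximum is attained at some $a\in(a_0,1]$, and hence $a\,\partial_a\phi\ge q\phi$ at $(a,x)$. Moreover, $a^{-q}\phi(a,\cdot)$ lies below $w$ and touches it at $x$, so $a^{-q}\Lu\phi\le\Lu w$ at $x$. By \eqref{strict},
\[
(1+qh)w-\Lu w\le a^{-q}(\phi-\Au\phi)\le\ell .
\]
Proposition \ref{PropSmooth}, applied to $(c')^qw/M$ and $(c')^q\ell/M$, now gives
\[
c^q\ge(c')^qw(x_0)/M\ge(c')^q\eps/M .
\]
This is false for large $q$, and the claim follows.

By the Hahn--Banach and Riesz theorems, some probability measure $\gamma$ on $E$ gives a nonpositive integral to every function \eqref{cone}. The choice $\phi=0$ yields $\gamma(O\times U)=0$. The choice $k=0$, with $\pm\phi$, yields \eqref{Theta} for $\phi\in C^1_c$. For $\phi=\chi_R(x)$ on $E$ and $R\ge|x_0|$, estimate \eqref{cut} gives $1\le\gamma\{x\ne\infty\}+\eps_R$. So $\gamma$ has no mass at infinity. Finally, for $\phi\in C^1_b$, use the test function $\chi_R\phi$ and let $R\to\infty$ with the help of \eqref{cut}. This proves that $\gamma\in\Theta(x_0)$.
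\end{proof}

\section{The Exponent Needed for a Given Accuracy}\label{SecRate}

\subsection{Formulation and Main Results}

For a Borel map $\alpha:\R_+\to U$, let $\xi^{x,\alpha}$ solve $\dot\xi=f(\xi,\alpha)$ with $\xi_0=x$. The solution is unique under the next assumption.

\begin{ass}\label{A2}
\begin{enumerate}
\item $h>0$, $L$ is bounded, and $g$ is uniformly continuous.
\item $f(\cdot,u)$, $g(\cdot,u,y)$ and $L$ are Lipschitz, with constants $[f]_1$, $[g]_1$, $[L]_1$ independent of $u\in U$ and $y\in Y$.
\item A nonempty compact set $K$ is invariant: if $x\in K$, then $\xi_t^{x,\alpha}\in K$ and $G(x,u,y)\in K$ for all $t$, $\alpha$, $u$ and all $y\in Y$.
\end{enumerate}
\end{ass}

Let $\theta$ be the least common Lipschitz constant of the maps $G(\cdot,u,y)$ on $K$, for $u\in U$ and $y\in Y$. The jumps are \emph{contracting} if $\theta<1$ and \emph{nonexpansive} if $\theta\le1$. Let $\mathcal N(r)$ be the least number of balls of radius $r$, centered in $K$, that cover $K$. The local mass of the jump law is
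\[
\nu(r)=\inf_{x\in K,\,u\in U,\,y\in Y}\mu\{y':|G(x,u,y')-G(x,u,y)|\le r\}.
\]
Assumption \ref{A2} implies that $\nu(r)>0$ for $r>0$; see Section \ref{AppV}. Explicit rates use the following condition.

\begin{ass}\label{A3}
There are $s\in(0,m]$ and $A\ge1$ such that $\mathcal N(r)\le Ar^{-s}$ and $\nu(r)\ge r^A/A$ for $r\in(0,1]$.
\end{ass}

The first bound always holds with $s=m$. The second holds if $Y$ is finite. It also holds if $Y$ is a compact interval on which $\mu$ has a density bounded away from zero and $g$ is uniformly H\"older in $y$. We write
\[
\delta_q=(\log q/q)^{1/(s+1)} .
\]

\begin{definition}
Let $x\in K$ and $\delta\ge0$. A \emph{$\delta$-trajectory} from $x$ is an adapted c\`adl\`ag $K$-valued process $Z$, together with a predictable control $u$, such that:
\begin{itemize}
\item $|Z_0-x|\le\delta$, and $\dot Z=f(Z,u)$ between the jump times;
\item $|Z_{\tau_k}-G(Z_{\tau_k-},u_{\tau_k},y_k)|\le\delta$ for $k\ge1$, where $y_k$ is the mark of the $k$-th jump.
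\end{itemize}
Its cost is $J(Z)=\|\sup_{t\ge0}e^{-ht}L(Z_t)\|_{\LL^\infty(\mathbb P)}$. The infimum of these costs is $W_\delta(x)$.
\end{definition}

Thus $W_0$ is the unrelaxed value for \eqref{SDE}. In this section, $C$ denotes constants that depend only on $h$, $\lambda$, a lower bound for $\uL$, and upper bounds for $\|f\|_0$, $[f]_1$, $[g]_1$, $\|L\|_0$, $[L]_1$. When Assumption \ref{A3} is used, they may also depend on $A$, $s$ and $m$.

\begin{theorem}\label{ThRate}
Let Assumptions \ref{A1} and \ref{A2} hold. The following statements are valid on $K$, for all $q\ge2$.
\begin{enumerate}
\item $W_\delta\uparrow V$ as $\delta\downarrow0$, and for $\delta\in(0,1]$,
\[
W_\delta-V_q\le C\,\mathcal E(q,\delta),\qquad
\mathcal E(q,\delta):=\frac{\mathcal N(\delta/4)}q\,\log\frac q{\delta\,\nu(\delta/4)} .
\]
\item If Assumption \ref{A3} holds and $\theta<1$, then $V=W_0$ and
\[
0\le V-V_q\le\frac C{1-\theta}\Big(\frac{\log q}q\Big)^{1/(s+1)} .
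\]
\item If Assumption \ref{A3} holds and $\theta\le1$, then
\[
W_{\delta_q}-C\delta_q\le V_q\le W_{1/q}+C/q .
\]
Consequently, $V(x)-V_q(x)=O(q^{-b})$ for some $b>0$ if and only if $V(x)-W_\delta(x)=O(\delta^{b'})$ for some $b'>0$.
\end{enumerate}
\end{theorem}

The next result places no restriction on $\theta$. Suppose $K$ is convex, and let $\Pi$ be the projection onto $K$. For $\varrho\in(0,1]$, give each jump an additional independent mark $e$, uniform on $B_1(0)$, and replace $g$ by
\[
g^\varrho(x,u,y,e)=\Pi\big(G(\Pi x,u,y)+\varrho e\big)-\Pi x .
\]
A superscript $\varrho$ refers to this system.

\begin{theorem}\label{ThNoise}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold with $K$ convex and $s=m$. For each $x\in K$ and Lebesgue-almost every $\varrho\in(0,1]$,
\[
V^\varrho(x)-V^\varrho_q(x)=O\big((\log q/q)^{1/(m+1)}\big)\qquad\text{as }q\to\infty .
\]
The exceptional set may depend on $x$, and the implied constant on $x$ and $\varrho$.
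\end{theorem}

The proofs take three steps. Throughout, $T=1+h^{-1}\log(\|L\|_0/\uL)$. Since $e^{-hT}\|L\|_0\le\uL$, times after $T$ never contribute to a cost $J$.

\subsection{Step 1. The $\LL^q$ Problems}

We use the standard reduction to the first jump. The proof is in Section \ref{AppV}.

\begin{proposition}\label{PropV}
Let $q\ge2$ satisfy $qh\ge[f]_1+\lambda[g]_1$, and put $\beta=1+\lambda+qh$. There is a Lipschitz function $v$ on $\R^m$ such that $\uL^q\le(1+qh)v\le\|L\|_0^q$, $v\le V_q^q$, and
\begin{equation}\label{fix}
v(x)=\inf_\alpha\int_0^\infty e^{-\beta t}\Big[L^q(\xi^{x,\alpha}_t)+\lambda\int v\big(G(\xi_t^{x,\alpha},\alpha_t,y)\big)\mu(dy)\Big]dt .
\end{equation}
\end{proposition}

\subsection{Step 2. From an Integral Bound to an Almost Sure Bound}

\begin{proposition}\label{PropPolicy}
Let $q\ge2$ and $\delta\in(0,1]$. There are a finite set $S\subset K$, a Borel map $\pi:K\to S$ with $|\pi x-x|\le\delta$, a function $\Psi:S\to\R$, and Borel controls $(\alpha^z)_{z\in S}$ with the following properties. Writing $\xi^z=\xi^{z,\alpha^z}$, we have
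\begin{align}
\max\big\{\log L(\xi^z_t),\ \Psi\big(\pi G(\xi_t^z,\alpha_t^z,y)\big)\big\}&\le\Psi(z)+ht&&(z\in S,\ t\ge0,\ y\in Y),\label{P1}\\
\Psi(\pi x)&\le\log V_q(x)+C\,\mathcal E(q,\delta)&&(x\in K).\label{P2}
\end{align}
\end{proposition}

\begin{proof}
The constant $\uL(1+qh)^{-1/q}$ belongs to $\D_q$, so $V_q\ge\uL e^{-h}$. If $qh<[f]_1+\lambda[g]_1$, take $\Psi\equiv\log\|L\|_0$, any rounding $\pi$ to a finite $\delta$-net, and any controls. Then \eqref{P1} is clear, and \eqref{P2} holds because $\mathcal E(q,\delta)\ge(\log2)/q$ and $q$ is bounded.

Otherwise, take $v$ from Proposition \ref{PropV} and put $\varphi=q^{-1}\log v$. Then
\begin{equation}\label{phib}
\log\uL-h\le\varphi\le\log\|L\|_0 .
\end{equation}

\emph{(a) Rounding.} Let $r=\delta/4$, and cover $K$ by $\mathcal N(r)$ balls $B_r(c_i)$ with $c_i\in K$. Let $z_i$ minimize $v$ on $K\cap B_{3r}(c_i)$, and let $S$ be the set of these points. Put $\pi x=z_i$ for the first $i$ with $x\in B_r(c_i)$. Then $|\pi x-x|\le\delta$, and
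\begin{equation}\label{round}
v(\pi x)\le v(x')\qquad\text{whenever }x,x'\in K,\ |x-x'|\le2r .
\end{equation}

\emph{(b) One jump.} We construct controls $\alpha^z$ such that, for all $t\ge0$ and $y\in Y$,
\begin{equation}\label{one}
\max\big\{\log L(\xi^z_t),\ \varphi\big(\pi G(\xi_t^z,\alpha_t^z,y)\big)\big\}\le\varphi(z)+ht+\eta,\qquad
\eta:=\frac Cq\log\frac q{\delta\nu(r)} .
\end{equation}
Fix $z\in S$. Choose $\alpha$ for which the integral in \eqref{fix}, at $x=z$, is at most $2v(z)$. Write $\xi=\xi^{z,\alpha}$, and let $F(t)$ be the bracket in that integral. Put
\[
\sigma=\frac r{q\,(2+[g]_1)\,(1+2\|f\|_0e^{[f]_1T})}\le\frac1q,\qquad
H=\{t\ge0:e^{-\beta t}F(t)>4v(z)/\sigma\}.
\]
By Markov's inequality, $H$ has Lebesgue measure at most $\sigma/2$. So each interval $I_k=[k\sigma,(k+1)\sigma)$ contains a point $t_k\notin H$. Let $\hat t=t$ for $t\notin H$ and $\hat t=t_k$ for $t\in H\cap I_k$. Define $\alpha^z_t=\alpha_{\hat t}$.

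Let $t\le T$. The two controls differ only on $H$, and $|t-\hat t|\le\sigma$. Gronwall's inequality gives
\begin{equation}\label{close}
|\xi^z_t-\xi_{\hat t}|\le\|f\|_0\sigma e^{[f]_1T}+\|f\|_0\sigma\le\frac r{q(2+[g]_1)} .
\end{equation}
It follows that
\begin{equation}\label{e1}
L^q(\xi^z_t)\le e^{[L]_1/\uL}L^q(\xi_{\hat t})\le e^{[L]_1/\uL}F(\hat t).
\end{equation}
Next fix $y\in Y$, and put $p=G(\xi_t^z,\alpha^z_t,y)$. By \eqref{close}, the point $G(\xi_{\hat t},\alpha_{\hat t},y)$ is within $r$ of $p$. Hence $G(\xi_{\hat t},\alpha_{\hat t},y')\in K\cap B_{2r}(p)$ for a set of marks $y'$ of mass at least $\nu(r)$. By \eqref{round},
\begin{equation}\label{e2}
\lambda\,\nu(r)\,v(\pi p)\le F(\hat t).
\end{equation}
Finally, $\hat t\notin H$ and $\hat t\le t+1/q$, so
\[
F(\hat t)\le\frac4\sigma\,e^{h+(1+\lambda)(T+1)}\,e^{qht}\,v(z).
\]
Insert this in \eqref{e1} and \eqref{e2}, take logarithms and divide by $q$. This proves \eqref{one} for $t\le T$. For $t>T$, it follows from \eqref{phib} and the choice of $T$.

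\emph{(c) Arbitrarily many jumps.} Iterating \eqref{one} would lose $\eta$ at every jump. We remove this loss by shrinking the gaps between the values of $\varphi$ on $S$. Let $b_1<\dots<b_n$ be these values, so that $n\le\mathcal N(r)$. Define
\[
\Psi(z)=b_j+\eta+\sum_{i=j}^{n-1}\min\{\eta,\,b_{i+1}-b_i\}\qquad\text{if }\varphi(z)=b_j .
\]
Then $\varphi+\eta\le\Psi\le\varphi+n\eta$ on $S$. If $\varphi(z)=b_j$ and $\varphi(z')=b_k$ with $j\le k$, then
\[
0\le\Psi(z')-\Psi(z)=\sum_{i=j}^{k-1}(b_{i+1}-b_i-\eta)^+\le(b_k-b_j-\eta)^+ .
\]
Therefore $\Psi(z')-\Psi(z)\le(\varphi(z')-\varphi(z)-\eta)^+$ for all $z,z'\in S$. For $z'=\pi G(\xi^z_t,\alpha^z_t,y)$, the right side is at most $ht$, by \eqref{one}. The bound on $\log L$ in \eqref{P1} follows from \eqref{one} and $\Psi\ge\varphi+\eta$. Lastly, \eqref{round} with $x'=x$ gives
\[
\Psi(\pi x)\le\varphi(x)+\mathcal N(r)\eta\le\log V_q(x)+\mathcal N(r)\eta,
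\]
which is \eqref{P2}.
\end{proof}

\subsection{Step 3. Removing the Perturbation}

Let $X$ solve \eqref{SDE} from $x$ with a predictable control $u$. By It\^o's formula, the law of $(e^{-ht},X_t,u_t)$ under $\mathbb P\otimes e^{-t}dt$ belongs to $\Theta(x)$. With Proposition \ref{PropWeak}, this gives
\begin{equation}\label{occ}
V(x)\le J(X),\qquad V_q^q(x)\le\E\int_0^\infty e^{-(1+qh)t}L^q(X_t)\,dt .
\end{equation}

\begin{proposition}\label{PropCouple}
Put $\kappa=[L]_1e^{[f]_1T}/\uL$ and $\Lambda_\delta=\min\{hT,\ \kappa\delta\sum_{j=0}^{N_T}\theta^j\}$. Then, on $K$,
\[
V_q\le\|e^{\Lambda_\delta}\|_{\LL^q(\mathbb P)}\,W_\delta,\qquad
V\le W_0\le\|e^{\Lambda_\delta}\|_{\LL^\infty(\mathbb P)}\,W_\delta .
\]
\end{proposition}

\begin{proof}
Let $(Z,u)$ be a $\delta$-trajectory from $x$, and let $X$ solve \eqref{SDE} from $x$ with the same process $u$. Gronwall's inequality and induction over the jumps give
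\[
|X_t-Z_t|\le\delta e^{[f]_1t}\sum_{j=0}^{N_t}\theta^j .
\]
The ratio $L(X_t)/L(Z_t)$ is at most $1+[L]_1|X_t-Z_t|/\uL$, and also at most $e^{hT}$. Hence $L(X_t)\le e^{\Lambda_\delta}L(Z_t)$ on $[0,T]$. Therefore $\sup_te^{-ht}L(X_t)\le e^{\Lambda_\delta}J(Z)$ almost surely. Now apply \eqref{occ} and take the infimum over $(Z,u)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThRate}]
All the values involved lie in $[0,\|L\|_0]$. For two such numbers $P,Q$ and $\eps\ge0$, the inequality $P\le e^\eps Q$ implies $P-Q\le\|L\|_0\eps$. So multiplicative estimates suffice.

1. Take the objects of Proposition \ref{PropPolicy}. Start at $Z_0=\pi x$. On $(\tau_k,\tau_{k+1}]$, use the predictable control $u_t=\alpha^{z_k}_{t-\tau_k}$, where $z_k=Z_{\tau_k}$. Apply $\pi$ after every jump. This defines a $\delta$-trajectory. By \eqref{P1} and induction, $\Psi(z_k)\le\Psi(\pi x)+h\tau_k$ for all $k$. A second use of \eqref{P1} gives $\log L(Z_t)-ht\le\Psi(\pi x)$ for all $t$. With \eqref{P2}, we obtain
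\begin{equation}\label{main}
W_\delta\le e^{C\mathcal E(q,\delta)}\,V_q .
\end{equation}
This is the stated estimate. Letting $q\to\infty$ shows that $W_\delta\le V$ for $\delta>0$.

As $\delta\downarrow0$, the value $W_\delta$ increases and $\Lambda_\delta\to0$ boundedly. Proposition \ref{PropCouple} gives $V_q\le\lim_{\delta\downarrow0}W_\delta$ for every $q$. By Theorem \ref{ThDual}, the limit equals $V$.

2. We have $1/(2q)\le\delta_q\le1$, so Assumption \ref{A3} gives
\begin{equation}\label{bal}
\mathcal E(q,\delta_q)\le C\delta_q^{-s}\,\frac{\log q}q=C\delta_q .
\end{equation}
Since $\Lambda_\delta\le\kappa\delta/(1-\theta)$, Proposition \ref{PropCouple} and \eqref{main} yield
\[
V_q\le V\le W_0\le e^{C\delta_q/(1-\theta)}\,V_q .
\]
This proves the rate. Letting $q\to\infty$ gives $V=W_0$.

3. The left inequality follows from \eqref{main} and \eqref{bal}. For the right one, note that $\E e^{q\Lambda_{1/q}}\le\E e^{\kappa(N_T+1)}\le C$, and apply Proposition \ref{PropCouple}. The two inequalities can be rewritten as
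\[
V-V_q\le V-W_{\delta_q}+C\delta_q,\qquad V-W_\delta\le V-V_{1/\delta}+C\delta\quad(0<\delta\le\tfrac12),
\]
and the equivalence follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThNoise}]
For $|e|\le1$ and $r\le1$, the set $B_1(0)\cap B_r(e)$ contains a ball of radius $r/2$. Hence $\nu^\varrho(2r)\ge(r/2)^m\nu(r)$. Also $[g^\varrho]_1\le2+[g]_1$. So the noisy systems satisfy all three assumptions, with constants independent of $\varrho$.

Put $\delta=\delta_q$ and $\kappa'=(1+[g]_1)e^{[f]_1T}$. Let $q$ be so large that $\varrho'=\varrho-\kappa'\delta>0$. Apply Proposition \ref{PropPolicy} to the system of radius $\varrho$. Let $X$ be the unperturbed trajectory from $x$ of the system of radius $\varrho'$, with the control $u_t=\alpha^{z_k}_{t-\tau_k}$ on $(\tau_k,\tau_{k+1}]$, where $z_k=\pi X_{\tau_k}$. Then
\[
|X_t-\xi^{z_k}_{t-\tau_k}|\le\delta e^{[f]_1T}\qquad(\tau_k\le t<\tau_{k+1},\ t\le T).
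\]
Suppose that $t=\tau_{k+1}\le T$, and let $(y,e)$ be the mark of this jump. Then
\[
G(X_{t-},u_t,y)+\varrho'e=G(\xi^{z_k}_{t-\tau_k},u_t,y)+\varrho\tilde e
\]
for some $\tilde e$ with $|\varrho\tilde e|\le\varrho'+\kappa'\delta=\varrho$. Inequality \eqref{P1} holds for every mark in $Y\times B_1(0)$, and in particular for $(y,\tilde e)$. By induction, $\Psi(z_k)\le\Psi(\pi x)+h\tau_k$ whenever $\tau_k\le T$. Hence $\log J(X)\le\Psi(\pi x)+\kappa\delta$.

By \eqref{occ}, \eqref{P2} and \eqref{bal}, we get $V^{\varrho'}(x)\le V_q^\varrho(x)+C\delta_q$. Therefore
\[
0\le V^\varrho(x)-V_q^\varrho(x)\le V^\varrho(x)-V^{\varrho-\kappa'\delta_q}(x)+C\delta_q .
\]
The class $\D^\varrho_\infty$ grows with $\varrho$, so $\varrho\mapsto V^\varrho(x)$ is nondecreasing by Theorem \ref{ThDual}. It thus has a finite derivative almost everywhere. At every such point, the right side is $O(\delta_q)$.
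\end{proof}

\section{Optimality of the Rate}\label{SecSharp}

Fix $h,\lambda>0$, and put $q_*=\max\{2,\,1/h,\,(\lambda/h)^2\}$. Call a system \emph{elementary} if it satisfies Assumptions \ref{A1} and \ref{A2}, the map $g$ does not depend on $y$, and
\[
f=0,\qquad K\subset[0,1]^m,\qquad[g]_1\le2,\qquad1\le L\le2,\qquad[L]_1\le1 .
\]
For these systems $\nu\equiv1$. For given $m$, $s$ and $A$, the constant $C$ in Theorem \ref{ThRate} is the same for all of them.

\begin{theorem}\label{ThSharp}
\begin{enumerate}
\item Let $m\ge1$, $\theta_0\in(0,1)$, and let $q_*\le q_1<q_2<\cdots$ tend to infinity. There are an elementary system with $K=[0,1]^m$ and $\theta\le\theta_0$, and a point $x_0\in K$, such that
\[
V(x_0)-V_{q_k}(x_0)\ge\theta_0\,2^{-k-3}\Big(\frac{\log q_k}{q_k}\Big)^{1/(m+1)}\qquad\text{for all }k\ge1 .
\]
\item Let $0<s<m$. There are a constant $c>0$ and a fixed dynamics with $2^m$ controls, whose jumps are affine contractions on a set $K$ satisfying Assumption \ref{A3} with exponent $s$, with the following property. For each $q\ge q_*$, some cost $L$ and some $x_0\in K$ give an elementary system with
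\[
V(x_0)-V_q(x_0)\ge c\,(\log q/q)^{1/(s+1)} .
\]
\item Let $\omega(q)\to0$ as $q\to\infty$. There is an uncontrolled elementary system with $K=[0,1]$, whose map $G$ is $1$-Lipschitz on $\R$, such that $V(1)-V_q(1)\ge\omega(q)$ for all large $q$.
\end{enumerate}
\end{theorem}

\begin{remark}
Assertion 1 with $k=1$ and assertion 2 show that $\delta_q$ is the exact worst-case order in Theorem \ref{ThRate}(2), for every $s\in(0,m]$. For $s=m$, the rate cannot be improved even if the constant is allowed to depend on the system. Indeed, given a positive $\omega(q)\to0$, choose $q_k$ with $\omega(q_k)\le4^{-k}$. The error of the resulting system is not $O(\omega(q)\delta_q)$.
\end{remark}

All three examples rely on one estimate.

\begin{proposition}\label{PropWait}
Consider an elementary system, $\rho\in(0,1]$ and $n\ge1$. Suppose that some control, started at $x_0$, keeps $L(X_t)\le2-\rho$ for $t<\tau_n$. Then, for $q\ge q_*$,
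\[
2-V_q(x_0)\ge\min\Big\{\rho,\ \frac{n\log q}{2q}\Big\}.
\]
In particular, $2-V_q(x_0)\ge\min\{\rho,\delta_q/2\}$ if $n\ge\delta_q^{-s}$.
\end{proposition}

\begin{proof}
We have $\E e^{-(1+qh)\tau_n}=\big(\lambda/(1+\lambda+qh)\big)^n\le q^{-n/2}$ and $1+qh\ge2$. By \eqref{occ},
\[
V_q^q(x_0)\le\frac{(2-\rho)^q+2^qq^{-n/2}}{1+qh}\le\max\big\{2-\rho,\ 2q^{-n/(2q)}\big\}^q .
\]
Conclude with the inequality $2-2e^{-t}\ge\min\{t,1\}$, valid for $t\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThSharp}]
In each case we define $G$ on the unit cube. We then set $g(x,u)=G(\Pi x,u)-\Pi x$, where $\Pi$ is the projection onto the cube.

\medskip
1. Here $s=m$. Put $n_k=\lceil\delta_{q_k}^{-m}\rceil\le2\delta_{q_k}^{-m}$, and define $r_j>0$ for $j\ge0$ by
\[
r_j^m=\sum_{k:\,n_k>j}\frac{2^{-k}}{n_k} .
\]
This sequence is nonincreasing, and $\sum_jr_j^m=1$. Let $l_j$ be the power of $2$ in $(r_j/2,r_j]$. Choose successively dyadic cubes $Q_j\subset[0,1]^m$ of side $l_j$ with disjoint interiors. This is possible because the earlier cubes form a union of dyadic cubes of side $l_j$ with total volume less than $1$.

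Let $z_j$ be the center of $Q_j$, let $\rho_j=\theta_0l_j/2$, and let $O_j$ be the open ball of radius $\rho_j$ around $z_j$. Let $U\subset\R^{2m+1}$ be the closure of the set of points $u_j=(z_j,z_{j+1},\rho_{j+1})$. With a fixed unit vector $e_1$, define
\[
L(x)=2-\sup_j(\rho_j-|x-z_j|)^+,\qquad
G\big(x,(z,z',\rho)\big)=z'+\min\{\theta_0|x-z|,\,\rho\}\,e_1 .
\]
This system is elementary, $\theta\le\theta_0$, and $L=2$ outside $\bigcup_jO_j$.

Consider a jump from a point $x\in O_j$.
\begin{itemize}
\item The control $u_j$ leads to the closure of $O_{j+1}$.
\item For $i\ne j$ we have $\theta_0|x-z_i|\ge\rho_i\ge\rho_{i+1}$. So the control $u_i$ leads to the boundary of $O_{i+1}$, where $L=2$.
\item Every other control has $\rho=0$ and leads to a cluster point of $(z_i)$. Such a point lies in the interior of no cube $Q_i$, so $L=2$ there.
\end{itemize}
Start at $x_0=z_0$ with any control. For each $j$, either $L$ has reached $2$ by time $\tau_j$, or $X_{\tau_j}\in O_j$, where $L\ge2-\rho_j$. Since $\mathbb P(\tau_j\le\eps)>0$ for all $\eps>0$ and $\rho_j\to0$, we get $W_0(x_0)=2$. By Theorem \ref{ThRate}(2), $V(x_0)=2$.

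On the other hand, using $u_j$ on $(\tau_j,\tau_{j+1}]$ gives $X_t=z_{N_t}$. For $j<n_k$,
\[
2-L(z_j)=\rho_j\ge\theta_0r_j/4\ge\theta_0\,2^{-k-3}\,\delta_{q_k}.
\]
Proposition \ref{PropWait} with $n=n_k$ gives the assertion.

\medskip
2. Let $\theta=2^{-m/s}<1/2$, $U=\{0,1\}^m$ and $G(x,u)=\theta x+(1-\theta)u$. Let $K$ be the set of points $(1-\theta)\sum_{i\ge0}\theta^iw_i$ with $w_i\in U$. A jump with control $u$ places the letter $u$ in front of the word $w_0w_1\cdots$. The points sharing their first $k$ letters form a set of diameter at most $\sqrt m\,\theta^k$, and there are $2^{mk}=\theta^{-sk}$ such sets. This gives Assumption \ref{A3}. Two points that differ within their first $k+1$ letters are at distance at least $(1-2\theta)\theta^k$.

Given $q$, let $k\ge1$ be the least integer with $2^{mk}\ge2\delta_q^{-s}$. Put $n=2^{mk}-1$ and $\rho=(1-2\theta)\theta^k$. Then
\[
n\ge\delta_q^{-s},\qquad\rho\ge(1-2\theta)\,\theta\,2^{-1/s}\,\delta_q .
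\]
Over any finite alphabet there is a sequence in which each word of length $k$ occurs exactly once (a de Bruijn sequence; see \cite{AB}). So there are letters $u_{1-k},\dots,u_n\in U$ such that the words $(u_j,u_{j-1},\dots,u_{j-k+1})$, $0\le j\le n$, are distinct. For $1\le j\le n$, let $K_j$ be the set of points of $K$ whose first $k+1$ letters are $(u_j,\dots,u_{j-k})$. Define
\[
L(x)=\min\big\{2,\ 2-\rho+\operatorname{dist}(x,K_1\cup\dots\cup K_n)\big\}.
\]
Then $L=2-\rho$ on each $K_j$, and $L=2$ on the rest of $K$.

A jump from $K_j$ can land in $K_i$ only if $(u_{i-1},\dots,u_{i-k})=(u_j,\dots,u_{j-k+1})$, that is, only if $i=j+1$. Take $x_0\in K_1$. Under every control, $L$ reaches $2$ within $n$ jumps. As in the first example, $V(x_0)=W_0(x_0)=2$. The successive controls $u_2,\dots,u_n$ keep $L=2-\rho$ for $t<\tau_n$. Proposition \ref{PropWait} gives the assertion.

\medskip
3. Choose integers $0=n_0<n_1<\cdots$ with nondecreasing gaps such that $\omega(q)\le2^{-k-1}$ whenever $k\ge1$ and $q\ge n_k-1$. Put $x_{n_k}=2^{-k}$, and define the other $x_n$ by linear interpolation. The sequence $(x_n)$ is convex and decreases strictly from $1$ to $0$. Moreover, $x_{\lceil q\rceil}\ge\omega(q)$ for large $q$.

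Let $G(0)=0$ and $G(x_n)=x_{n+1}$, with $G$ affine between consecutive points. By convexity of the sequence, the slopes lie in $(0,1]$. The extension has slope $1$ outside $[0,1]$, so it is $1$-Lipschitz on $\R$. Let $L(x)=2-\Pi x$.

A $\delta$-trajectory from $1$ satisfies $Z_{\tau_n}\le x_n+(n+1)\delta$. Hence $W_\delta(1)\ge2-x_n-(n+1)\delta$. Let $\delta\to0$ and then $n\to\infty$. Theorem \ref{ThRate}(1) gives $V(1)=2$. Finally, apply Proposition \ref{PropWait} with $n=\lceil q\rceil$ and $\rho=x_n$. For large $q$, it gives $2-V_q(1)\ge x_{\lceil q\rceil}\ge\omega(q)$.
\end{proof}

\section{Going Back to the Cyber Risk Model}\label{SecModel}

Consider the coefficients of \cite[Section 6]{GLW} with a continuous premium. Extend them to the whole space by projecting the epidemic variables onto their compact range. The drift is then continuous and bounded. The jump coefficient is continuous, and $\|g\|_0(y)$ grows at most linearly in $y$.

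Theorem \ref{ThDual} therefore applies to every attack intensity and every claim law, including laws with infinite mean. It also covers the undiscounted index $h=0$. It shows that the relaxed index depends on which claim sizes are possible, but not on their probabilities or on the frequency of attacks.

\subsection{Limits of the Results}

The estimates of Section \ref{SecRate} require $h>0$ and a compact invariant set. In the insurance model the capital is unbounded and the jumps do not contract, so we claim no rate for that model as it stands. Theorem \ref{ThSharp}(3) shows that a rate cannot follow from the general hypotheses of \cite[Theorem 7]{GLW} alone. We also do not claim that the exponent in Theorem \ref{ThNoise} is optimal for the noisy systems.

\section{Appendix}

\subsection{Proof of Proposition \ref{PropSmooth}}\label{AppSmooth}

Put $w_R=\chi_Rw$. By \eqref{cut} and $\ell\ge0$, for almost every $x$ and all $u$,
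\begin{equation}\label{wr}
(1+qh+\lambda)w_R\le\ell+\langle f,\nabla w_R\rangle+\lambda I+\|w\|_0\eps_R,\qquad
I(x,u):=\int w_R(G(x,u,y))\,\mu(dy).
\end{equation}
The function $I$ is continuous and tends to $0$ as $|x|\to\infty$, uniformly in $u$. So it is uniformly continuous.

Convolve \eqref{wr} in $x$ with a smooth nonnegative compactly supported mollifier, and let $\tilde w$ be the convolution of $w_R$. As the radius of the mollifier tends to $0$, the convolutions of $\ell$, $I$ and $w_R$ converge uniformly. In particular, $\int\tilde w(G)\,d\mu\to I$ uniformly. The convolution of $\langle f,\nabla w_R\rangle$ differs from $\langle f,\nabla\tilde w\rangle$ by a quantity that tends to $0$ uniformly. Indeed, $\nabla w_R$ is bounded with compact support, and $f$ is uniformly continuous on compact sets.

Given $\eta>0$, take $R$ large and then the radius small. We obtain $0\le\tilde w\in C_c^\infty(\R^m)$ with
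\[
\tilde w\ge w-\eta\ \text{ on }K,\qquad(1+qh)\tilde w-\Lu\tilde w\le L^q+\eta\ \text{ on }\R^m\times U .
\]
Let $t\in(0,1)$ and $\eta<t\uL^q/2$, and define $\psi>0$ by
\[
\psi^q=(1-t)\tilde w+\frac{t\,\uL^q}{2(1+qh)} .
\]
This function is smooth and equals a constant smaller than $\uL$ outside a compact set. It satisfies
\[
(1+qh)\psi^q-\Lu(\psi^q)\le(1-t)L^q+\eta+t\uL^q/2<L^q ,
\]
so $\psi\in\D_q$. If \eqref{Dinf} failed at some $(x,u)$, we would have $\psi^q\ge L^q$ and $\Lu(\psi^q)\le qh\psi^q$ there. This contradicts the last display, so $\psi\in\D_\infty$. For small $t$ and $\eta$, we have $\psi^q\ge w-\eps$ on $K$. \qed

\subsection{Proofs for Section \ref{SecRate}}\label{AppV}

\begin{proof}[Proof of Proposition \ref{PropV}]
The right side of \eqref{fix} defines an operator on $v$ that contracts the supremum norm by the factor $\lambda/\beta<1$. It preserves the bounds $\uL^q\le(1+qh)v\le\|L\|_0^q$. Let $M=[L^q]_1$. By Gronwall's inequality, it sends an $M$-Lipschitz function to one with Lipschitz constant at most
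\[
M\,\frac{1+\lambda(1+[g]_1)}{\beta-[f]_1}\le M .
\]
Banach's theorem gives a fixed point $v$ with these properties.

In \eqref{fix}, use a constant control $u$ on $[0,t]$, followed by an arbitrary control. With $F$ the bracket in \eqref{fix} along the constant control, this gives
\[
v(x)\le\int_0^te^{-\beta t'}F(t')\,dt'+e^{-\beta t}v(\xi^{x,u}_t).
\]
Suppose $v$ is differentiable at $x$. Subtract $v(x)$, divide by $t$ and let $t\downarrow0$. We find $(1+qh)v\le L^q+\Lu v$ at $x$. Proposition \ref{PropSmooth} with $\ell=L^q$ then gives $v\le V_q^q$.
\end{proof}

\begin{proof}[Proof that $\nu(r)>0$]
Since $g$ is uniformly continuous, the map $y\mapsto G(\cdot,\cdot,y)$ is continuous from $Y$ to $C(K\times U;K)$. Its range is relatively compact, by the Arzel\`a--Ascoli theorem. Cover the range by finitely many open balls of radius $r/2$ centered in it. Their preimages are nonempty and open in $Y$, so they have positive mass. The least of these masses is a lower bound for $\nu(r)$.
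\end{proof}

\subsection{Agreement With the Constraint Set of \cite{GLW}}\label{AppTheta}

Suppose a measure satisfies \eqref{Theta} and is carried by $\{|a|\le1\}$. A test function equal to $(a^-)^2$ on $[-1,1]$ gives $(1+2h)\int(a^-)^2d\gamma=0$. So the measure is carried by $\{0\le a\le1\}$.

In \cite{GLW} one has $\lambda<1$ and $B:=5^4\big(\|f\|_0^4+\int\|g\|_0^4\,d\mu\big)<\infty$. The additional constraint is
\[
\int|x|^4d\gamma\le\Big(\frac2{1-\lambda}\Big)^2\big(|x_0|^4+B\big).
\]
We show that it follows from \eqref{Theta}. For $b,c\ge0$ we have $4b^3c\le\frac12b^4+5^4c^4$ and $(b+c)^4\le\frac32b^4+5^4c^4$. As in \cite{GLW}, these inequalities give $\Lu|x|^4\le\frac{1+\lambda}2|x|^4+B$.

Let $\zeta(t)=R(1-e^{-t/R})$ and $\phi(x)=\zeta(|x|^4)$, so that $\phi\in C^1_b$. The function $\zeta$ is concave, with $0\le\zeta'\le1$ and $t\zeta'(t)\le\zeta(t)$. Hence $\Lu\phi\le\frac{1+\lambda}2\phi+B$. By \eqref{Theta},
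\[
\int\phi\,d\gamma\le\frac2{1-\lambda}\big(|x_0|^4+B\big).
\]
Letting $R\to\infty$ gives the moment constraint.

\begin{thebibliography}{99}
\bibitem{AB} T. van Aardenne-Ehrenfest and N. G. de Bruijn. Circuits and trees in oriented linear graphs. \emph{Simon Stevin}, 28:203--217, 1951.
\bibitem{BI} E. N. Barron and H. Ishii. The Bellman equation for minimizing the maximum cost. \emph{Nonlinear Anal.}, 13:1067--1090, 1989.
\bibitem{Bo} B. Bouchard. Stochastic targets with mixed diffusion processes and viscosity solutions. \emph{Stochastic Process. Appl.}, 101:273--302, 2002.
\bibitem{FV} W. H. Fleming and D. Vermes. Convex duality approach to the optimal control of diffusions. \emph{SIAM J. Control Optim.}, 27:1136--1155, 1989.
\bibitem{Gi} A. Girard. Controller synthesis for safety and reachability via approximate bisimulation. arXiv:1010.4672, 2010.
\bibitem{GLW} D. Goreac, J. Li and P. Wang. A relaxed control problem with $\LL^\infty$ cost and jump dynamics motivated by cyber risks insurance. arXiv:2511.07030, 2025.
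\bibitem{GS1} D. Goreac and O.-S. Serea. Linearization techniques for $\LL^\infty$-control problems and dynamic programming principles in classical and $\LL^\infty$-control problems. \emph{ESAIM Control Optim. Calc. Var.}, 18:836--855, 2012.
\bibitem{GS2} D. Goreac and O.-S. Serea. Linearization techniques for controlled piecewise deterministic Markov processes; application to Zubov's method. \emph{Appl. Math. Optim.}, 66:209--238, 2012.
\bibitem{Kr} N. V. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. \emph{Probab. Theory Related Fields}, 117:1--16, 2000.
\bibitem{Liu} J. Liu. Robust abstractions for control synthesis: robustness equals realizability for linear-time properties. arXiv:1803.01387, 2018.
\bibitem{PT} G. Pola and P. Tabuada. Symbolic models for nonlinear control systems: alternating approximate bisimulations. arXiv:0707.4205, 2007.
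\bibitem{Vi} R. Vinter. Convex duality and nonlinear optimal control. \emph{SIAM J. Control Optim.}, 31:518--538, 1993.
\end{thebibliography}

\end{document}
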